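\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\safe}{\mathrm{Safe}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Path-Complete Barrier Functions via Adjacency Matrices]{Completeness and Ordering of Path-Complete Barrier Functions via Adjacency Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A graph-based barrier function for a switched system consists of one function for each node of a finite labeled graph, subject to one inequality for each edge. Anand, Jungers, Zamani and Allg\"ower proved that a graph yields a valid safety criterion under arbitrary switching only if it is path-complete. They also proved that the ordering of path-complete graphs by conservatism, taken over all systems, specifications and templates, is characterized by simulation. We derive both theorems from one lemma with a three-line proof. The adjacency matrices of the graph, acting on the nonnegative orthant, serve as the system, and the barrier function of a node is one minus the corresponding coordinate. Two short supplements show that the counterexamples can also be taken, as in the original proofs, to be linear systems on a whole Euclidean space with quadratic barrier functions.
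\end{abstract}

\maketitle

\section{Introduction}

A switched system evolves by applying, at each time step, one of finitely many maps. It is safe if no choice of these maps can steer an initial state into a prescribed unsafe region. Barrier functions~\cite{PJ04} certify safety without computing trajectories: they are nonpositive on the initial states, positive on the unsafe ones, and cannot increase as the system evolves. When several functions are used together, the inequalities that link them can be recorded in a labeled graph. One then wants to know which graphs give valid certificates, and when one graph is at least as useful as another.

\textbf{Related Literature.} Both questions were first studied for stability. Path-complete Lyapunov functions were introduced in~\cite{AJPR14}. The necessity of path-completeness was proved in~\cite{JAPR17}, and the ordering of graphs was characterized by simulation in~\cite{PJ19}. Later work treats templates with closure properties~\cite{DDJ22,JJ25}, optimal control~\cite{NBBJ26} and stochastic systems~\cite{ADGR26}.

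Anand, Jungers, Zamani and Allg\"ower brought the framework to safety verification in~\cite{AJZA24} and answered the two questions in~\cite[Theorems 4.1 and 5.3]{AJZA25}. Theirs are the only proofs of these two theorems known to us; all numbering and comparisons below refer to their arXiv text of March 2025. They use a separate construction for each theorem. For necessity, following~\cite{JAPR17}, they build a shift system from a word that the graph does not accept. They then form an auxiliary graph on the unknown coefficients of quadratic barrier functions, prove that it is acyclic, bound the length of its paths, and assign the coefficients along a topological ordering. For the ordering theorem, they build a system with a $2\times2$ block for each missing edge and check four types of coefficient blocks by a case analysis.

\textbf{Contributions.} We prove both theorems as stated in~\cite{AJZA25} from a single construction, in which no coefficients have to be found. The system has one nonnegative coordinate $x[v]$ for each node $v$, its modes are the adjacency matrices of the graph, and the barrier functions are $1-x[v]$. The inequality attached to an edge then says that a sum of nonnegative numbers is at least one of its terms. Definition~\ref{def:adj}, Lemma~\ref{lem:adj} and the proofs of Theorems~\ref{thm:nec} and~\ref{thm:ord} form the entire argument, and they use no outside result.

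The definitions in~\cite{AJZA25} allow any state set in $\R^n$ and any real-valued barrier functions, so the orthant and affine functions are legitimate choices. The particular examples built there have further features: the state set is a whole Euclidean space, the initial and unsafe sets are bounded by spheres, and the barrier functions are quadratic. Propositions~\ref{prop:quadnec} and~\ref{prop:quadord} recover these features by explicit formulas. They are not needed for the two theorems.

Several ingredients are borrowed. The correspondence between words that a graph does not accept and zero products of its adjacency matrices is classical; see, e.g., \cite{RSX09,Ryz24}. The supports of our states follow the subset construction~\cite{RS59}, which was used in~\cite{APAJ17} to extract a common Lyapunov function from a path-complete one. The passage from Lemma~\ref{lem:adj} to the ordering theorem through a finite template is that of~\cite{AJZA25}, in the spirit of~\cite{PJ19}. Testing an implication on an instance made from its own hypothesis is also the idea behind the canonical databases of Chandra and Merlin~\cite{CM77}. What we add is the observation that the adjacency system, with its coordinates as certificates, is such an instance for both safety questions.

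\textbf{Outline.} Sections~\ref{sec:prelim} and~\ref{sec:frame} fix the setting. Section~\ref{sec:nec} gives the construction and proves necessity, and Section~\ref{sec:ord} proves the ordering theorem. Section~\ref{sec:cs} works through two small graphs, and Section~\ref{sec:concl} discusses the scope of the method.

\section{Notations and Problem Statement}\label{sec:prelim}

\subsection{Notations}
The entries of a vector $x$ and of a matrix $A$ are written $x[i]$ and $A[i,j]$. We write $e_i$ for a standard basis vector, $\one$ for the all-ones vector, $\|x\|$ for the Euclidean norm, and $\R^n_{\ge0}$ for the nonnegative orthant. The alphabet $\Sigma=\{1,\dots,m\}$, $m\ge1$, is fixed throughout. A word is a sequence $\sigma_0\cdots\sigma_{k-1}$ of $k\ge1$ letters.

\subsection{Problem Definition}
A \emph{switched system} consists of a state set $X\subseteq\R^n$ and maps $f_\sigma:X\to X$, $\sigma\in\Sigma$. Its trajectories are the solutions of
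\[
x(t+1)=f_{\sigma_t}(x(t)),\qquad t=0,1,\dots,
\]
where the letters $\sigma_t\in\Sigma$ are arbitrary.

\begin{definition}[Safety]
Let $X_0,X_u\subseteq X$ be disjoint.\footnote{The condition $X_0\cap X_u\neq\varnothing$ in~\cite[Definition 2.1]{AJZA25} is evidently a misprint, since \eqref{eq:b1} and \eqref{eq:b2} force the two sets to be disjoint.} The system satisfies the \emph{specification} $\safe(X_0,X_u)$ if no trajectory with $x(0)\in X_0$ ever visits $X_u$.
\end{definition}

The safety verification problem asks for a proof that a given system satisfies a given specification.

\section{Path-Complete Framework for Safety}\label{sec:frame}

We recall the certificates of~\cite{AJZA24,AJZA25}. A \emph{graph} $\Gr=(\V,\E)$ has a finite nonempty set of nodes $\V$ and a set of labeled edges $\E\subseteq\V\times\Sigma\times\V$. A \emph{path labeled} $\sigma_0\cdots\sigma_{k-1}$ is a sequence of nodes $v_0,\dots,v_k$ with $(v_i,\sigma_i,v_{i+1})\in\E$ for all $i<k$.

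\begin{definition}[Path-Completeness]
A graph \emph{accepts} a word if the word labels one of its paths. It is \emph{path-complete} if it accepts every word.
\end{definition}

\begin{definition}[Graph-Based Barrier Function]
Fix a system and a specification. A family of functions $\B_v:X\to\R$, $v\in\V$, is \emph{admissible for} $\Gr$ if
\begin{align}
\B_v(x)&\le0 &&\text{for all } v\in\V,\ x\in X_0,\label{eq:b1}\\
\B_v(x)&>0 &&\text{for all } v\in\V,\ x\in X_u,\label{eq:b2}\\
\B_{v'}(f_\sigma(x))&\le\B_v(x) &&\text{for all } (v,\sigma,v')\in\E,\ x\in X.\label{eq:b3}
\end{align}
A graph together with an admissible family is a \emph{graph-based barrier function}.
\end{definition}

For a path-complete graph, an admissible family proves safety~\cite[Theorem 3.4]{AJZA25}. Indeed, the first $t$ letters of any switching sequence label some path $v_0,\dots,v_t$. If $x(0)\in X_0$, then $\B_{v_t}(x(t))\le\dots\le\B_{v_0}(x(0))\le0$, so $x(t)\notin X_u$. We show next that this conclusion can fail for every other graph.

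\section{Necessity of Path-Completeness}\label{sec:nec}

\begin{theorem}[Necessity; {\cite[Theorem 4.1]{AJZA25}}]\label{thm:nec}
If a graph $\Gr$ is not path-complete, then there are a switched system and a specification such that
\begin{enumerate}
\item the system violates the specification, and
\item some family of functions is admissible for $\Gr$.
\end{enumerate}
\end{theorem}

We attach a system to every graph, path-complete or not, and determine which barrier inequalities it satisfies. The theorem then follows by counting paths.

\subsection{Construction of the Adjacency System}

\begin{definition}[Adjacency System]\label{def:adj}
Let $\Gr=(\V,\E)$ be a graph with $\V=\{1,\dots,n\}$. Put $A_\sigma[v',v]=1$ if $(v,\sigma,v')\in\E$, and $A_\sigma[v',v]=0$ otherwise. The \emph{adjacency system} of $\Gr$, its specification and its barrier functions are
\[
X=\R^n_{\ge0},\quad f_\sigma(x)=A_\sigma x,\quad X_0=\{\one\},\quad X_u=\{0\},\quad \B_v(x)=1-x[v].
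\]
\end{definition}

The matrices are nonnegative, so each $f_\sigma$ maps $X$ into $X$.

\subsection{Admissibility of the Barrier Functions}

\begin{lemma}\label{lem:adj}
For any graph $\Gr$, the family in Definition~\ref{def:adj} is admissible for $\Gr$. Moreover, for all $v,v'\in\V$ and $\sigma\in\Sigma$,
\begin{equation}\label{eq:exact}
\B_{v'}(f_\sigma(x))\le\B_v(x)\ \text{ for all }x\in X
\quad\Longleftrightarrow\quad (v,\sigma,v')\in\E.
\end{equation}
\end{lemma}

\begin{proof}
We have $\B_v(\one)=0$ and $\B_v(0)=1$. The inequality in~\eqref{eq:exact} reads
\[
x[v]\le\sum_{u:\,(u,\sigma,v')\in\E}x[u].
\]
If $(v,\sigma,v')\in\E$, the left side is one of the nonnegative terms on the right. If not, the inequality fails at $x=e_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Take the adjacency system of $\Gr$. Lemma~\ref{lem:adj} gives (2). Let $\sigma_0\cdots\sigma_{k-1}$ be a word that $\Gr$ does not accept. The $[v',v]$ entry of $A_{\sigma_{k-1}}\cdots A_{\sigma_0}$ counts the paths from $v$ to $v'$ labeled by this word, so the product is zero. The word therefore steers $\one\in X_0$ to $0\in X_u$, which gives (1).
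\end{proof}

\begin{remark}
This counterexample has dimension $|\V|$ and does not depend on the chosen word. The one in~\cite{AJZA25} has dimension $k+1$, and the smallest possible $k$ can be exponential in $|\V|$~\cite{Ryz24}.
\end{remark}

\subsection{A Quadratic Counterexample}

The trajectory just used also yields quadratic barrier functions, in closed form, for the shift system of~\cite[Definition 4.2]{AJZA25}.

\begin{proposition}\label{prop:quadnec}
Suppose that $\Gr$ does not accept the word $\sigma_0\cdots\sigma_{k-1}$. Then the conclusion of Theorem~\ref{thm:nec} holds with a linear system on $\R^{k+1}$, the sets $X_0=\{\|z\|\le1\}$ and $X_u=\{\|z\|\ge2^k\}$, and barrier functions that are positive definite diagonal quadratic forms minus a constant.
\end{proposition}

\begin{proof}
Number the coordinates $0,\dots,k$ and let $f_\sigma(z)=M_\sigma z$, where $M_\sigma e_i=2e_{i+1}$ if $i<k$ and $\sigma_i=\sigma$, and $M_\sigma e_i=0$ otherwise. The word steers $e_0\in X_0$ to $2^ke_k\in X_u$.

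Let $P_i\subseteq\V$ be the support of $A_{\sigma_{i-1}}\cdots A_{\sigma_0}\one$, so that $P_0=\V$ and $P_k=\varnothing$. Put $c_v[i]=1$ if $v\in P_i$ and $c_v[i]=2$ otherwise, and define
\[
\Q_v(z)=\sum_{i=0}^k4^{-i}c_v[i]\,z[i]^2-1.
\]
Since $c_v[0]=1$ and $c_v[k]=2$, every coefficient $4^{-i}c_v[i]$ lies between $2\cdot4^{-k}$ and $1$. This gives~\eqref{eq:b1} and~\eqref{eq:b2}. If $(v,\sigma,v')\in\E$ and $\sigma_i=\sigma$, then $v\in P_i$ implies $v'\in P_{i+1}$, so $c_{v'}[i+1]\le c_v[i]$. Hence
\[
\Q_{v'}(M_\sigma z)=\sum_{i<k:\ \sigma_i=\sigma}4^{-i}c_{v'}[i+1]\,z[i]^2-1\le\Q_v(z),
\]
which is~\eqref{eq:b3}.
\end{proof}

\section{Comparison of Path-Complete Graphs}\label{sec:ord}

We now turn to the choice among valid graphs. A \emph{template} is any set $\mathcal B$ of real-valued functions, and a family lies in $\mathcal B$ if each of its members does. Let $\Gr=(\V,\E)$ and $\bar\Gr=(\bar\V,\bar\E)$ be path-complete graphs. The following two notions are those of~\cite{AJZA25}.

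\begin{definition}[Ordering]\label{def:ord}
We write $\Gr\preceq\bar\Gr$ if, for every system and specification, every template that contains a family admissible for $\Gr$ also contains a family admissible for $\bar\Gr$.
\end{definition}

\begin{definition}[Simulation]
The graph $\Gr$ \emph{simulates} $\bar\Gr$ if some map $R:\bar\V\to\V$ satisfies $(R(u),\sigma,R(u'))\in\E$ for every $(u,\sigma,u')\in\bar\E$.
\end{definition}

\begin{theorem}[Ordering; {\cite[Theorem 5.3]{AJZA25}}]\label{thm:ord}
For path-complete graphs $\Gr$ and $\bar\Gr$ over $\Sigma$, the relation $\Gr\preceq\bar\Gr$ holds if and only if $\Gr$ simulates $\bar\Gr$.
\end{theorem}

The hard part of the original proof is~\cite[Lemma 5.4]{AJZA25}, which produces an admissible family that violates the inequality of every missing edge. Lemma~\ref{lem:adj} has already produced one.

\begin{proof}[Proof of Theorem~\ref{thm:ord}]
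Suppose that $\Gr$ simulates $\bar\Gr$ through $R$, and let $(\B_v)_{v\in\V}$ be any family admissible for $\Gr$. The family $(\B_{R(u)})_{u\in\bar\V}$ lies in the same template. It is admissible for $\bar\Gr$, because each of its conditions~\eqref{eq:b1}--\eqref{eq:b3} is one of the conditions for $\Gr$.

Conversely, suppose that $\Gr\preceq\bar\Gr$. Take the adjacency system of $\Gr$ with its specification, and the template $\{\B_v:v\in\V\}$ of Definition~\ref{def:adj}. By Lemma~\ref{lem:adj} this template contains a family admissible for $\Gr$, so it contains one admissible for $\bar\Gr$. The latter has the form $(\B_{R(u)})_{u\in\bar\V}$ for some map $R:\bar\V\to\V$. For each $(u,\sigma,u')\in\bar\E$ we thus have $\B_{R(u')}(f_\sigma(x))\le\B_{R(u)}(x)$ on $X$, and~\eqref{eq:exact} gives $(R(u),\sigma,R(u'))\in\E$.
\end{proof}

As in Section~\ref{sec:nec}, the orthant can be avoided. It suffices to apply the lemma to the squares of the coordinates.

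\begin{proposition}\label{prop:quadord}
Let $\Gr$ be a graph with $n$ nodes. Then the conclusions of Lemma~\ref{lem:adj} also hold for a linear system on $\R^{n(m+1)}$, the sets $X_0=\{\|z\|\le1\}$ and $X_u=\{\|z\|\ge2\}$, and barrier functions that are positive definite diagonal quadratic forms minus a constant. Consequently, Theorem~\ref{thm:ord} remains true if Definition~\ref{def:ord} is restricted to linear systems on Euclidean spaces, this specification, and finite templates of such functions.
\end{proposition}

\begin{proof}
Write $z=(z_0,\dots,z_m)$ with $z_j\in\R^n$, and let $y_j\in\R^n_{\ge0}$ be the entrywise square of $z_j$. Let $f_\sigma(z)$ have $z_0$ in block $\sigma$ and zero in all other blocks. With $A_1,\dots,A_m$ as in Definition~\ref{def:adj} and $A_0$ the identity matrix, put
\[
\Q_v(z)=2\|z\|^2-\sum_{j=0}^m(A_jy_j)[v]-2.
\]
Every squared coordinate has coefficient $1$ or $2$, which gives~\eqref{eq:b1} and~\eqref{eq:b2}. Furthermore,
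\begin{align*}
\Q_{v'}(f_\sigma(z))&=2\|z_0\|^2-(A_\sigma y_0)[v']-2,\\
\Q_v(z)&\ge2\|z_0\|^2-y_0[v]-2,
\end{align*}
with equality in the second line when $z_1=\dots=z_m=0$. So $\Q_{v'}(f_\sigma(z))\le\Q_v(z)$ holds for all $z$ exactly when $y_0[v]\le(A_\sigma y_0)[v']$ holds for all $y_0\in\R^n_{\ge0}$. By Lemma~\ref{lem:adj}, this is equivalent to $(v,\sigma,v')\in\E$. The last assertion follows by using this system and the template $\{\Q_v:v\in\V\}$ in the proof of Theorem~\ref{thm:ord}.
\end{proof}

\section{Case Studies}\label{sec:cs}

In both examples, $\Sigma=\V=\{1,2\}$.

\subsection{A Graph That Is Not Path-Complete}
The graph of~\cite[Example 2]{JAPR17} has the edges $(1,1,1)$, $(1,2,2)$, $(2,2,1)$ and $(2,2,2)$. Its adjacency system is
\[
f_1(a,b)=(a,0),\qquad f_2(a,b)=(b,a+b),\qquad a,b\ge0.
\]
For $\B_1=1-a$ and $\B_2=1-b$, the four edge inequalities are $a\le a$, $a\le a+b$, $b\le b$ and $b\le a+b$. All of them hold, and yet the word $121$ produces the unsafe trajectory
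\[
(1,1)\mapsto(1,0)\mapsto(0,1)\mapsto(0,0).
\]

\subsection{Comparison with a Common Barrier Function}
Let $\Gr$ be the path-complete graph with edges $(1,1,1)$, $(1,1,2)$, $(2,2,1)$ and $(2,2,2)$. Let $\bar\Gr$ have a single node with a loop for each letter. No node of $\Gr$ carries both loops, so $\Gr$ does not simulate $\bar\Gr$. The adjacency system of $\Gr$ is $f_1(a,b)=(a,a)$, $f_2(a,b)=(b,b)$, and the template $\{1-a,\,1-b\}$ certifies its safety through $\Gr$. It cannot do so through $\bar\Gr$: the function $1-a$ increases under $f_2$ at $(1,0)$, and $1-b$ increases under $f_1$ at $(0,1)$. The template matters here, since $1-\min(a,b)$ is admissible for $\bar\Gr$.

\section{Conclusion and Discussion}\label{sec:concl}

The adjacency system of a graph is safe exactly when the graph is path-complete, and its functions $1-x[v]$ satisfy the inequality of a triple $(v,\sigma,v')$ exactly when that triple is an edge. These two facts account for the completeness and ordering theorems of~\cite{AJZA25}.

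The argument exploits a freedom that is specific to safety. Barrier functions need not be positive definite, and the origin may be declared unsafe. For this reason our proofs do not directly give the stability theorems of~\cite{JAPR17,PJ19}. In addition, the proof of Theorem~\ref{thm:ord}, like the original one, relies on finite templates being allowed in Definition~\ref{def:ord}. It does not address the question, raised in~\cite{AJZA25}, of ordering graphs for one fixed template, such as the set of all quadratic functions.

\begin{thebibliography}{99}

\bibitem{PJ04}
S.~Prajna and A.~Jadbabaie, ``Safety verification of hybrid systems using barrier certificates,'' in \emph{Hybrid Systems: Computation and Control}, 2004.

\bibitem{AJPR14}
A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo, and M.~Roozbehani, ``Joint spectral radius and path-complete graph Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol.~52, no.~1, pp.~687--717, 2014.

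\bibitem{JAPR17}
R.~M. Jungers, A.~A. Ahmadi, P.~A. Parrilo, and M.~Roozbehani, ``A characterization of Lyapunov inequalities for stability of switched systems,'' \emph{IEEE Trans. Automat. Control}, vol.~62, 2017. Numbering as in arXiv:1608.08311.

\bibitem{PJ19}
M.~Philippe and R.~M. Jungers, ``A complete characterization of the ordering of path-complete methods,'' in \emph{Hybrid Systems: Computation and Control}, 2019.

\bibitem{DDJ22}
V.~Debauche, M.~Della Rossa, and R.~M. Jungers, ``Necessary and sufficient conditions for template-dependent ordering of path-complete Lyapunov methods,'' in \emph{Hybrid Systems: Computation and Control}, 2022.

\bibitem{JJ25}
W.~Jongeneel and R.~M. Jungers, ``Ordering and refining path-complete Lyapunov functions through composition lifts,'' arXiv:2503.18189, 2025.

\bibitem{NBBJ26}
L.~Ninite, A.~Banse, G.~O. Berger, and R.~M. Jungers, ``A path-complete approach for optimal control of switched systems,'' arXiv:2602.04310, 2026.

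\bibitem{ADGR26}
A.~Abate, V.~Debauche, M.~Giacobbe, and D.~Roy, ``Path-complete supermartingale certificates,'' arXiv:2612.19033, 2026.

\bibitem{AJZA24}
M.~Anand, R.~Jungers, M.~Zamani, and F.~Allg\"ower, ``Path-complete barrier functions for safety of switched linear systems,'' in \emph{63rd IEEE Conference on Decision and Control}, 2024, pp.~7423--7428.

\bibitem{AJZA25}
M.~Anand, R.~Jungers, M.~Zamani, and F.~Allg\"ower, ``On the completeness and ordering of path-complete barrier functions,'' arXiv:2503.19561v1, 2025.

\bibitem{RSX09}
N.~Rampersad, J.~Shallit, and Z.~Xu, ``The computational complexity of universality problems for prefixes, suffixes, factors, and subwords of regular languages,'' arXiv:0907.0159, 2009.

\bibitem{Ryz24}
A.~Ryzhikov, ``On shortest products for nonnegative matrix mortality,'' arXiv:2405.19622, 2024.

\bibitem{RS59}
M.~O. Rabin and D.~Scott, ``Finite automata and their decision problems,'' \emph{IBM J. Res. Develop.}, vol.~3, no.~2, pp.~114--125, 1959.

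\bibitem{APAJ17}
D.~Angeli, M.~Philippe, N.~Athanasopoulos, and R.~M. Jungers, ``Path-complete graphs and common Lyapunov functions,'' arXiv:1612.03983, 2016.

\bibitem{CM77}
A.~K. Chandra and P.~M. Merlin, ``Optimal implementation of conjunctive queries in relational data bases,'' in \emph{9th ACM Symposium on Theory of Computing}, 1977, pp.~77--90.

\end{thebibliography}

\end{document}
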